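\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\prb}{\textsf{PRB-ATL}}
\newcommand{\team}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\opt}{opt}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Least endowments for coalitional games\\ in unbounded markets with polynomial prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Priced Resource-Bounded Alternating-time Temporal Logic (\prb), agents buy shared resources at prices that depend on availability. The logic is finite-state because the market has a given capacity and nobody is ever reimbursed. We remove both restrictions for markets with one resource, teams with a common purse, and payments of either sign that are polynomials in the resource level. We prove that the least endowment with which a team can carry out a task is, for large levels, a quasi-polynomial in the level. This function can be computed, including the places where it is infinite, so model checking is decidable. The underlying result is that one-counter energy games are effectively solvable when their weights are arbitrary polynomials in the counter. In contrast, it is undecidable whether a task is affordable for \emph{some} finite capacity, when the endowment is a given quadratic polynomial in the capacity. This holds with two agents, one resource, linear prices and no reimbursement.
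\end{abstract}

\section{Introduction}

Resource logics extend Alternating-time Temporal Logic \cite{AHK} with actions that consume and produce, and ask what a team can enforce within a budget. Production easily makes model checking undecidable \cite{BF}, so much of the subject is a search for expressive settings that remain decidable. The logic \prb\ of Della Monica, Napoli and Parente \cite{DNP11,DNP13} models a market: resources are shared, they are bought with money, and their price responds to shortage. Its model checking problem is EXPTIME-complete \cite{DNP13}.

Decidability there rests on finiteness. Availability lies between zero and a given capacity, and money can only be spent. A price function is then a finite table, and the algorithm says nothing about how the cost of a task grows with the shortage. Among the questions at the end of \cite{DNP13}, the authors single out that of finding how much money a task requires.

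We answer this question for all resource levels at once, in a setting with the following features.
\begin{itemize}
\item \emph{One resource, without capacity.} Its level ranges over $\N$ and is changed by both teams.
\item \emph{Polynomial prices.} The payment for an action is any integer polynomial in the current level.
\item \emph{Reimbursement.} Payments may be negative, so a team can finance a task by trading.
\item \emph{A common purse.} The members of the proponent team pool their money.
\end{itemize}
A play thus has two unbounded quantities, level and money, and the first determines how fast the second changes.

Our main result is that the least endowment is a computable function of a simple form. Beyond a threshold, on each residue class of the level modulo some period, it is either infinite or a polynomial of degree at most $d+1$, where $d$ bounds the degrees of the payments (Theorem~\ref{thm:logic}). Model checking is therefore decidable, with arbitrary nesting of team operators. We derive this from a theorem on one-counter energy games with polynomial weights (Theorem~\ref{thm:toll}). We obtain no complexity bound.

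We then show that an unknown finite capacity is harder than no capacity. With linear prices, the least endowment as a function of the capacity can encode any Diophantine equation (Theorem~\ref{thm:undec}).

\section{Comparison with earlier work}

Bulling and Nguyen \cite{BN} consider unbounded shared resources without money. Model checking is decidable with one such resource and undecidable with two. Logics in which only the proponents' resources are counted correspond to games on vector addition systems, with constant updates \cite{ABDL}.

The closest result is due to Abdulla, Atig, Hofman, Mayr, Kumar and Totzke \cite{AAH}. For one-counter energy games with \emph{constant} weights, they prove that winning sets are semilinear and that the winner for a given initial credit is decidable. They leave open whether the winning sets can be computed, and whether the existence of a sufficient credit is decidable. They also prove undecidability for two energy dimensions, which is our reason for having one purse. The case $d=0$ of Theorem~\ref{thm:toll} contains their positive result and answers those two questions. Their proof relies on invariance under translation of the counter, and on the belt theorem for one-counter nets (see \cite{HLMT}). Neither is available for polynomial weights, and we use neither theorem.

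Bouyer et al.\ \cite{BHMRZ} solve mean-payoff games in which the weight of a move is the counter value. They use the fact that high counter values are always bad for one player, which fails for general polynomials. Sa\u{g}lam and Zetzsche \cite{SZ} extend energy games to other storage mechanisms, with a fixed instruction on each transition. We know of no earlier solution of energy games whose weights are unbounded polynomials in a counter.

Several ingredients are borrowed. Isolating the infinite values first follows \cite{AAH}, although their periodicity needs a different proof here. Strategy iteration for least solutions follows Gawlitza and Seidl \cite{GS}. Keeping old values on degenerate cycles is an idea of Cochet-Terrasson and Gaubert \cite{CG}. Computing with rational functions of a discount factor is classical in Markov decision theory \cite{HDK}.

\section{A logical formalization: open markets}

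\noindent{\bf Syntax.}
Formulae are given by
\[
\varphi::=p\mid x\sim k\mid\neg\varphi\mid\varphi\wedge\varphi\mid\team{A^b}\theta,
\qquad
\theta::=\bigcirc\varphi\mid\varphi\,\mathcal U\varphi\mid\Box\varphi,
\]
where $p$ is a proposition, $A$ is a team, $b,k\in\N$, and $\sim$ is a comparison. We call $\theta$ a \emph{task} and $b$ an \emph{endowment}. The task $\Diamond\varphi$ abbreviates $\mathit{true}\,\mathcal U\varphi$.

\head{Game structures.}
We keep the concurrent games of \cite{DNP13} and change the accounting.

\begin{definition}
An \emph{open market} is a finite concurrent game structure, with locations labelled by propositions, in which each action $\alpha$ of an agent $a$ at a location $\ell$ has a quantity $qty(\ell,a,\alpha)\in\Z$ and a payment $pay(\ell,a,\alpha)\in\Z[x]$. At every location, every agent has a \emph{do-nothing} action whose quantity and payment are zero.
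\end{definition}

A configuration is a pair $(\ell,x)$ with \emph{level} $x\in\N$. The level can be read as the stock of a resource whose production is unlimited. It can also be read as a shortage, that is, the number of units currently taken from an unlimited supply.

\head{Semantics.}
In each round every agent chooses an action. The payments are evaluated at the current level, and then the quantities are added to the level. A joint action of a team is \emph{feasible} if its own quantities leave the level in $\N$. It is \emph{admissible} if, moreover, the level stays in $\N$ when it is combined with any feasible action of the other agents.

A \emph{$b$-strategy} of $A$ from a configuration chooses admissible actions and ensures that, against all feasible replies, the total paid by $A$ in the first $i$ rounds is at most $b$ for every $i$. The formula $\team{A^b}\theta$ holds if some $b$-strategy makes $\theta$ true on all its outcomes. The \emph{least endowment} for $A$ and $\theta$ is the least such $b\in\N$, or $\infty$.

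To impose a \emph{capacity} $M$, replace $\N$ by $\{0,\dots,M\}$ as the range of the level. If $x$ is the shortage, only consumption is paid for, and $A$ is a single agent, this is the semantics of \cite{DNP13} with one resource.

\begin{definition}
A function of $x\in\N$ is \emph{quasi-polynomial} if there are $x_0$ and $p\ge1$ such that, beyond $x_0$ and on each residue class modulo $p$, it is a rational polynomial or is identically $+\infty$ or $-\infty$. To \emph{compute} it is to output $x_0$, $p$, these expressions, and the initial values. For functions of a location and a level, this applies location by location.
\end{definition}

\begin{example}
An agent may lower the level by one or two in each round, and pays $x$ for either action. Its least endowment for $\Diamond(x=0)$ is $x+(x-2)+\cdots=\lfloor(x+1)^2/4\rfloor$.
\end{example}

\begin{example}\label{ex:pump}
The opponent raises the level from $0$ for as long as he likes, at no cost. If he stops, the proponent either pays $x$ and is left alone for ever, or pays $1$ and returns to the initial configuration. By always taking the first option she pays a finite amount on every play. Yet no endowment $b$ keeps her solvent, since he can stop at level $b+1$ each time.
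\end{example}

\section{Computing least endowments}

We first introduce a turn-based model and determine the shape of its value. We then decide where the value is finite, and finally return to the logic. Each argument ends with the statement it proves.

\subsection{Toll games}

A \emph{toll game} has a finite set $Q$ of \emph{states}, each owned by Min or Max. It has finitely many \emph{rules} $e=(q,\delta_e,w_e,q')$, with \emph{effect} $\delta_e\in\{-1,0,1\}$ and $w_e\in\Q[x]$. Its \emph{positions} are the pairs $(q,x)\in Q\times\N$ and finitely many extra positions of level $0$. At $(q,x)$ with $x\ge1$, the owner of $q$ may use $e$ to move to $(q',x+\delta_e)$ with \emph{toll} $w_e(x)$. The positions of level $0$ form the \emph{base}. Their owners and their finitely many moves, with rational tolls, are listed explicitly. Every position has a move. After scaling, all tolls are integers.

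For a function $U$ on positions, put
\[
(FU)(c)=\opt\{w+U(c') : c\to c'\text{ is a move with toll }w\},
\]
where $\opt$ is $\min$ or $\max$ according to the owner of $c$. A \emph{supersolution} is a function with $U\ge FU$. Supersolutions are closed under minima and under adding constants. A \emph{$U$-move} is a move with $U(c)\ge w+U(c')$. Wherever $U\ge FU$, Min has a $U$-move and all moves of Max are $U$-moves.

The \emph{value} $\val$ is the least supersolution with values in $[0,\infty]$. Equivalently, $\val(c)$ is the least credit with which Min can pay the tolls for ever without going into debt. A \emph{potential} is a nonnegative supersolution that is finite everywhere.

A \emph{column} is a set $Q\times\{x\}$ with $x\ge1$. A \emph{strip} is a finite union of consecutive columns, the first and last being its \emph{ends}. ``At high levels'' means at all levels beyond some threshold. Cycles need not be simple, and the effect of a path of rules is the sum of their effects.

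\head{Operations.}
\begin{itemize}
\item \emph{Rebasing} with $x_0,p$ regards $(q,x_0+py+r)$, for $0\le r<p$, as the position of a new state $(q,r)$ at level $y$, and puts lower positions in the base. Only the description changes. A suitable rebasing makes a quasi-polynomial function a polynomial, or infinite, on each state. It makes an ultimately periodic set \emph{aligned}, meaning that it contains all or none of the positions of each state. Rebasing also lets us allow larger effects, and rules available only on ultimately periodic sets of levels.
\item A \emph{subgame} is a set of positions that Max cannot leave and in which Min can stay. An aligned subgame is a toll game.
\item \emph{Reducing} by a finite quasi-polynomial function $P$ replaces each toll $w$ by $w+P(c')-P(c)$.
\item The \emph{mirror} game has the owners exchanged and the tolls negated.
\end{itemize}

\head{Known results.}
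Besides the decidability of Presburger arithmetic and of the monadic second-order theory S1S of $(\N,<)$ \cite{Bu}, we use four facts.
\begin{enumerate}
\item[(K1)] Take a finite game graph with tolls, in which some vertices are exits, each good or bad. From each vertex one of two things holds. Either Min \emph{wins}: she has a positional strategy under which all reachable exits are good and all reachable cycles have toll $\le0$. Or Max has a positional strategy under which all reachable exits are bad and all reachable cycles have positive toll. This is positional determinacy of mean-payoff games \cite{EM}, with exits replaced by loops.
\item[(K2)] Take a finite game graph with vector weights. Suppose that from no vertex can Min keep all coordinates of the running sum below a fixed bound. Then Max has a positional strategy under which no cycle has all coordinates $\le0$ \cite{BJK}, \cite[Lemma~3]{CDHR}. (The references fix an initial vertex. To get one strategy, treat the vertices in turn, and use the strategy for each on the vertices it reaches that are not yet assigned.)
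\item[(K3)] Periodic points of a sup-norm nonexpansive self-map of a subset of $\mathbb R^n$ have period at most $\max_j2^j\binom nj\le3^n$ \cite{LS}.
\item[(K4)] An infinite word with at most $N$ factors of length $N$ is ultimately periodic, with preperiod and period at most $N$ \cite{MH}. We apply this to words over an alphabet $\Sigma$ whose factors of length $N=|\Sigma|^2$ are determined by their first and last letters.
\end{enumerate}

\subsection{The pattern of infinite values}

Let $X$ be a set of positions. Regard the end positions of a strip as exits, good if they belong to $X$. Call $X$ \emph{local} if, in every strip, an interior position belongs to $X$ exactly when Min wins from it in the sense of (K1).

The set $\{\val<\infty\}$ is local. If Min wins in the strip, a finite credit lets her stay inside, or leave with enough money to continue. Otherwise Max exhausts any credit or reaches a position of infinite value.

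Now fix $N=4^{|Q|}$ and consider the strips of $N$ columns starting at level $a$. The tolls of their simple cycles are finitely many polynomials in $a$. Their signs are constant once $a$ exceeds a computable $a_0$. Beyond $a_0$, the winner at each interior position therefore depends only on which exits are good. So (K4) applies to the sequence of columns of any local set, read as a word over $2^Q$, and it suffices to rebase with $a_0+N+1$ and $N!$.

\begin{lemma}\label{lem:local}
One can compute a rebasing that aligns all local sets. The set $\{\val<\infty\}$ is local.
\end{lemma}

\subsection{Solving the game over polynomials}

Order $\Q[x]$ by comparison at large $x$, and write $(Tf)(x)=f(x+1)$. We view $P\in\Q[x]^Q$ as a function on positions, equal to zero on the extra ones. The reduced toll of a rule $e$ from $q$ to $q'$ is
\[
w_e^P=w_e+T^{\delta_e}P_{q'}-P_q .
\]
The rule is \emph{tight} if $w^P_e=0$. We call $P$ a \emph{formal solution} if
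\[
\max(-P_q,\ \opt_e w_e^P)=0\qquad\text{for every }q,
\]
where $e$ ranges over the rules from $q$. We call $P$ a \emph{formal subsolution} if $P\ge0$ and these maxima are $\ge0$. We write $P\preceq V$ if $V-P$ is bounded below.

A tight path from $q$ to $q'$ of effect $k$ gives an identity
\begin{equation}\label{eq:path}
P_q=h+T^kP_{q'},
\end{equation}
where $h$ depends only on the path. If $q=q'$ and $k\ne0$, this determines $P_q$ up to an additive constant. Call a formal solution \emph{grounded} if from every state a tight path leads to a state with $P_q=0$ or to a tight cycle of nonzero effect. The path and the cycle can be taken simple. Hence there are only finitely many grounded solutions \emph{modulo constants}, that is, up to adding a constant to each component.

A potential $V$ is \emph{strict} if Min has a positional strategy of $V$-moves under which no cycle of positions has toll zero.

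Fix a formal subsolution $f$ and a potential $V$ with $f\preceq V$. We raise $f$ to a formal solution $P\preceq V$, by a procedure that does not look at $V$. The procedure has a \emph{plain} version and, for strict $V$, a \emph{strict} version that makes $P$ grounded.

\head{Invariants.}
A \emph{policy} $\tau$ consists of a set of \emph{stops} in $Q$ and one rule for each Max state that is not a stop. Its graph $G_\tau$ contains these rules and all rules of the Min states that are not stops. We maintain $\tau$ and $P$ such that:
\begin{enumerate}
\item[(I1)] $P\ge f$, with equality at stops, and $w^P_e\ge0$ for all $e$ in $G_\tau$;
\item[(I2)] tight cycles of $G_\tau$ have effect $<0$ (in the strict version, $\le0$);
\item[(I3)] $P\preceq V$.
\end{enumerate}
Initially $P=f$ and all states are stops. Each iteration is a switch followed by an evaluation.

\head{Switches.}
Suppose that $\opt_ew^P_e>0$ at some state $q$. Make $q$ a non-stop and, if it belongs to Max, choose a rule with positive reduced toll. The invariants persist, since $q$ now has no tight rule in $G_\tau$.

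If there is no such state, $P$ is a formal solution. At non-stops this follows from (I1). At a stop we have $P_q=f_q$, so either $P_q=0$ or $\opt_e w_e^P\ge\opt_e w^f_e\ge0$. The plain version ends here, and so does the strict version if $P$ is grounded.

Otherwise, let $Y$ be the set of states reachable by tight rules from a state that violates groundedness. On $Y$ we have $P_q>0$, hence $\opt_ew_e^P=0$. Make the states of $Y$ non-stops, and choose tight rules at its Max states. A tight cycle that meets $Y$ stays in $Y$ and has effect zero, so the invariants persist.

\head{Plays following the policy are finite.}
Choose $y\ge1$ such that, from level $y$ on, the nonzero $w^P_e$ in $G_\tau$ exceed a fixed positive number. Start above level $y$. Let Max follow $\tau$ and let Min make $V$-moves, using her strict strategy in the strict version. We claim that the play reaches a stop or level $y$.

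Each move lowers $V-P$ by at least its reduced toll. By (I3), an infinite play would eventually use only tight rules. In the plain version, (I2) then drives the level down to $y$. In the strict version, (I2) bounds the level, so the play contains a cycle of positions of toll zero, which is excluded. This proves the claim.

It follows that in $G_\tau$ every state can reach a stop or a cycle of negative effect, since otherwise the play starting there at level $y+|Q|+1$ would never end. If this condition fails, the procedure reports that no $V$ exists.

\head{Evaluation.}
We construct $D\in\Q[x]^Q$ with $D\ge0$ such that, for $P'=P+D$:
\begin{enumerate}
\item[(E1)] $D=0$ at stops and on the $P$-tight cycles of $G_\tau$ of negative effect;
\item[(E2)] $w_e^{P'}\ge0$ on $G_\tau$;
\item[(E3)] from each state, a $P'$-tight path of $G_\tau$ leads to a stop or to a $P'$-tight cycle of $G_\tau$ of negative effect.
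\end{enumerate}

To do so we turn the shift $T$ into a discount factor. Order the field $\Q(t)$ by comparison at large $t$, and put $z=1+1/t$. If $u\in\Q(t)$ has polynomial part $\sum_ja_jt^j$, put $\pi(u)=\sum_ja_j\binom xj$. The map $\pi$ is linear and monotone, and it restricts to an order isomorphism from $\Q[t]$ to $\Q[x]$. Pascal's identity gives
\[
\pi(z^ku)=T^k\pi(u)\qquad(k\in\Z).
\]
For $e$ in $G_\tau$, let $\gamma_e\in\Q[t]$ satisfy $\pi(\gamma_e)=w^P_e$. Then $\gamma_e\ge0$.

Call a choice $\mu$ of one rule of $G_\tau$ at each non-stop \emph{proper} if all its cycles have negative effect. A proper choice exists: take a maximal family of disjoint simple cycles of negative effect, and shortest paths to them or to stops. For proper $\mu$, consider the equations
\[
u_q=0\ \text{ at stops},\qquad u_q=\gamma_e+z^{\delta_e}u_{q'}\ \text{ for }e=\mu(q).
\]
They have a unique solution, and it is nonnegative, because $z^k<1$ for $k<0$. Choose a proper $\mu$ minimizing $\sum_qu_q$.

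Then $u_q\le\gamma_e+z^{\delta_e}u_{q'}$ for every rule $e$ of $G_\tau$. Otherwise, replace $\mu(q)$ by a violating rule. If this closes a cycle of effect $k$, then $u_q>z^ku_q$, so $k<0$ and the new choice is proper. The old solution minus the new one solves the new equations with one positive constant term and all others zero. It is therefore nonnegative and nonzero, contradicting minimality.

On a $P$-tight cycle of effect $k<0$ we get $u_q\le z^ku_q$, so $u_q=0$. Thus $D=\pi(u)$ satisfies (E1)--(E3).

\head{The invariants hold for $P'$.}
This is clear for (I1). A $P'$-tight cycle of $G_\tau$ through $q$, of effect $k$, gives
\begin{equation}\label{eq:D}
D_q=h+T^kD_q,
\end{equation}
where $h$ is a sum of shifts of its nonnegative tolls $w_e^P$. If $k\ge0$, then $T^kD_q\ge D_q$, because $D_q$ is a nonnegative polynomial. So $h=0$ and the cycle was already $P$-tight. This gives (I2).

For (I3), enlarge $y$ so that the $w_e^{P'}$ in $G_\tau$ are nonnegative from level $y$ on. Along the finite plays above, $V-P'$ does not increase. They end at level $y$, or at a stop, where $V-P'=V-P$. Hence $V-P'$ is bounded below.

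\head{Termination.}
Every iteration has $D\ne0$, because after either kind of switch (E3) fails for $P$ itself. By (E3) and \eqref{eq:path}, the vectors obtained take finitely many values modulo constants. Since they increase, in an infinite run all increments $D$ are constant from some stage on.

After that stage, \eqref{eq:D} shows that a cycle which is tight after an evaluation was tight before it. If its effect is negative, it was not created by the switch, and its values are unchanged by (E1). So all such cycles carry the values they had at that stage. By (E3) and \eqref{eq:path}, only finitely many vectors $P$ are then possible, which contradicts $D\ne0$.

For $f=0$, (E3) and \eqref{eq:path} also bound the degree of the result.

\begin{lemma}\label{lem:formal}
Let the tolls have degree at most $d$.
\begin{enumerate}
\item[(a)] An algorithm either reports correctly that there is no potential, or returns a formal solution $P$ of degree at most $d+1$ with $P\preceq V$ for every potential $V$.
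\item[(b)] If $V$ is a strict potential and $f\preceq V$ is a formal subsolution, there is a grounded formal solution $P\ge f$ with $P\preceq V$.
\end{enumerate}
\end{lemma}

\subsection{The shape of a finite value}

Suppose that the tolls are integers and $\val$ is finite everywhere. Let $P$ be given by Lemma~\ref{lem:formal}(a), so that $P\preceq\val$. Choose $y\ge1$ with $P\ge0$ and $P\ge FP$ from level $y$ on. Choose $K\ge0$ with $\val\le P+K$ on column $y$. Replacing $\val$ by $\min(\val,P+K)$ above level $y$ gives a potential. Hence $\val\le P+K$ there. So $\val-P$ is bounded, say by $K'$ in absolute value, and it takes finitely many values.

Inside a strip, $\val$ is the least function with its end values that satisfies $U\ge0$ and $U\ge FU$ in the interior. Otherwise, taking a minimum would give a smaller potential. Write $U=P+D$ with $|D|\le K'$. At high levels, every nonconstant polynomial among the $P_q$ and $w^P_e$ exceeds $2K'$ in absolute value. The conditions on $D$ are then independent of the level. Thus in high strips of equal length the end columns of $\val-P$ determine the others. By (K4), $\val-P$ is ultimately periodic.

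To compute $\val$, enumerate the integer-valued quasi-polynomial potentials $S$ with $S-P$ bounded. Such an $S$ differs from $\val$ exactly when $S-\one_Y$ is a potential for some nonempty set $Y$. Indeed, if $m=\max(S-\val)\ge1$, then $\min(S,\val+m-1)$ has this form. The converse follows from the minimality of $\val$. The condition on $Y$ at a position outside the base involves three adjacent levels and ultimately periodic predicates. So the existence of $Y$ is a sentence of S1S, and we can recognize $\val$ when it appears.

\begin{lemma}\label{lem:finite}
If $\val$ is finite everywhere, then $\val-P$ is bounded and ultimately periodic. An algorithm computes $\val$ for all such games.
\end{lemma}

\subsection{Deciding whether the value is finite}

A formal solution does not guarantee a finite value, as it ignores repeated returns to the base (Example~\ref{ex:pump}). Suppose that Lemma~\ref{lem:formal}(a) returns $P$. Then a potential exists if and only if the game reduced by $P$ has a \emph{bounded} supersolution. One direction is Lemma~\ref{lem:finite}. For the other, add $P$ and a large constant.

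We now work in the reduced game, suitably scaled. \emph{In this subsection the tolls are integers and $F0\le0$ at high levels.} We show how to decide whether a bounded supersolution exists.

\head{Reserves.}
A \emph{reserve} is a bounded integer function $U\le0$ with $U\ge\min(0,FU)$. Beyond a fixed level, all reserves satisfy $U\ge FU$. Let $U_k$ be the least reserve that is $\ge-k$. It is the least fixed point of
\[
U\mapsto\max(-k,\min(0,FU)).
\]
The $U_k$ decrease to a function $L$ with values in $\Z\cup\{-\infty\}$. It is the infimum of all reserves, and $L=\min(0,FL)$. We claim that
\begin{equation}\label{eq:crit}
\text{a bounded supersolution exists}\iff FL\le0\iff\text{some $U_k$ is a supersolution.}
\end{equation}
A bounded supersolution, rounded up and shifted, is a reserve $U$ with $FU\le0$, so $FL\le0$. If $FL\le0$, then $FU_k\le0$ for large $k$, since only finitely many positions need checking and the values are integers. Then $U_k\ge FU_k$.

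We shall show that $L$ is quasi-polynomial, and that it can be certified as a lower bound for all reserves.

\head{A common period.}
Fix $k$. At high levels all nonconstant tolls exceed $k$ in absolute value, so the operator defining $U_k$ does not depend on the level. Above a high column, $U_k$ is the least fixed point of this operator with that column prescribed. So one map on $\{-k,\dots,0\}^Q$ sends each high column to the next. This map is sup-norm nonexpansive, because the iterates converging to the least fixed point are nonexpansive in the prescribed column.

By (K3), the ultimate period of $U_k$ is at most $3^{|Q|}$, whatever $k$ is. We rebase with $p=(3^{|Q|})!$. From now on, and after any further rebasing,
\begin{equation}\label{eq:settled}
U_k(q,\cdot)\text{ is eventually constant, for all $k$ and $q$.}
\end{equation}

\head{Obstructions.}
Let $S\le0$ take values in $\Z\cup\{-\infty\}$. An \emph{obstruction} for $S$ consists of a nonempty set $Y$ on which $S$ is finite, and an integer vector $W\le0$ indexed by $Q$, such that:
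\begin{enumerate}
\item[(O1)] $F(S-\one_Y)\le S-1$ on $Y$;
\item[(O2)] at high levels, $W\ge FW$ and $W\ge S-\one_Y$, the latter with equality on $Y$.
\end{enumerate}
Here $W$ is viewed as a function that ignores the level.

\emph{If $S\not\le L$, then $S$ has an obstruction.} Choose $k$ with $m=\max(S-U_k)\ge1$, and let $Y$ be the set where the maximum is attained. Then $S-\one_Y\le U_k+m-1$, with equality on $Y$. On $Y$ we have $U_k<0$, hence $U_k\ge FU_k$, and (O1) follows. For (O2), let $W$ be the eventual value of $\min(0,U_k+m-1)$, which exists by \eqref{eq:settled}.

\emph{The function $L$ has no obstruction.} Suppose that $(Y,W)$ is one. Choose $y$ so that (O2) holds from level $y$ on, some element of $Y$ lies below $y$, and all moves from the base end below $y$. Let $A$ be large. Take $k$ such that, up to level $y+1$, we have $U_k=L$ where $L$ is finite and $U_k\le-A$ elsewhere. Put
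\[
U=U_k-\one_Y\ \text{ up to level }y,\qquad U=\min(U_k,W)\ \text{ above level }y.
\]
We check that $U$ is a reserve. Since $U\le U_k$, the reserve inequality holds wherever $U=U_k$. For large $A$ we have $U\le W$ from level $y$ on, so it also holds above $y$ wherever $U=W$. Up to level $y+1$, we have $U\le L-\one_Y$ where $L$ is finite and $U\le-A$ elsewhere. For large $A$, (O1) then gives the inequality at the positions of $Y$ up to level $y$. So $U$ is a reserve that is somewhere smaller than $L$, a contradiction.

\emph{If $S$ is a polynomial or $-\infty$ on each state, the existence of an obstruction is decidable.} Condition (O2) forces $Y$ to agree at high levels with $Y_\infty\times\N$, where $Y_\infty$ is the set of states on which $S$ is the constant $W_q+1$. Try all sets $Y_\infty\subseteq Q$. For each, the existence of $W$ is a Presburger sentence, since each inequality involving a nonconstant polynomial is eventually true or eventually false regardless of $W$. The existence of $Y$ with this tail and satisfying (O1) is a sentence of S1S.

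\begin{lemma}\label{lem:obs}
The function $L$ has no obstruction, and every $S$ without an obstruction satisfies $S\le L$. Having an obstruction is decidable when $S$ is a polynomial or $-\infty$ on each state.
\end{lemma}

\head{The set $\{L=-\infty\}$ is local.}
Suppose that Min wins from $c$ in a strip. At each position reachable under her strategy, let $h$ be the largest toll of a possibly empty path in the strip that starts there and follows the strategy. Given $A$, choose $k$ with $U_k\le-A$ at the good exits. Lowering $U_k$ to $\min(U_k,h-A)$ at the reachable interior positions gives a reserve. So $L(c)\le h(c)-A$ for every $A$.

Suppose instead that Max wins. Play his strategy against $U_k$-moves until an exit or a zero of $U_k$ is reached. A cycle on this play would have toll $\le0$, so there is none. The play has bounded length and ends at a bad exit or at a zero of $U_k$. This bounds $U_k(c)$ from below, independently of $k$.

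By Lemma~\ref{lem:local} we can rebase so that $X=\{L>-\infty\}$ is aligned. Min cannot leave $X$, and Max can stay in it. Until Lemma~\ref{lem:L}, states and rules are those of $X$.

\head{Max can avoid cycles of toll zero.}
Call a move in $X$ \emph{valid} if $L(c)\le w+L(c')$, and \emph{exact} if equality holds. All moves of Min are valid. A nonempty finite $Y\subseteq X$ satisfies (O2) with $W=0$, so it violates (O1) at some $c\in Y$. If $c$ belongs to Min, it has no exact move into $Y$. If it belongs to Max, it has a valid move that is not an exact move into $Y$; select that move. Remove $c$ from $Y$ and repeat.

This selects valid moves for Max on any finite set, leaving no cycle of exact moves inside that set. By K\"onig's lemma, Max has a positional strategy $\tau_0$ of valid moves with no cycle of exact moves at all. Every cycle of positions under $\tau_0$ has toll at least $1$. In particular, $-L$ is a strict potential of the mirror game on $X$.

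\head{A polynomial approximation of $L$.}
Call $P\in\Q[x]^Q$ a \emph{candidate} if $-P$ is a grounded formal solution of the mirror game and $L-P$ is bounded above. Lemma~\ref{lem:formal}(b) gives the following.
\begin{quote}
$(*)$ If $f\le0$, $\opt_ew_e^f\le0$ at every state, and $L-f$ is bounded above, then there is a candidate $P\le f$.
\end{quote}
The vector $f=0$ qualifies. There are finitely many candidates modulo constants, so we can fix one, $P$, that is minimal modulo constants.

We have $\opt_ew^P_e\ge0$ at each state, with equality if $P_q\ne0$. If $P_q=0$, then $\opt_ew^P_e\le\opt_ew_e\le0$, since $P\le0$. So equality always holds. Thus every state has a tight rule, and a nonconstant reduced toll tends to $+\infty$ at Min states and to $-\infty$ at Max states.

Let $\Gamma$ be the finite game on the states whose edges are the rules with constant reduced toll. We call this constant the \emph{cost} $\kappa_e$. Let $Z$ be the set of states $q$ such that $P_q$ is constant and $L(q,x)\to-\infty$. Choose a rational $\varepsilon>0$ such that every nonzero cost of a simple cycle of $\Gamma$ is at least $|Q|\varepsilon$ in absolute value. Give an edge $e$ leaving $q$ the vector
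\begin{equation}\label{eq:vec}
\bigl(\kappa_e,\quad\kappa_e-\varepsilon\delta_e,\quad\kappa_e+\varepsilon\delta_e-\varepsilon\one_Z(q)\bigr).
\end{equation}
Let $Y$ be the set of states from which Min can keep all three running sums below a fixed bound, and let $B$ be a bound that works on all of $Y$. We first show that $Y$ is empty, and then deduce that $L-P$ is bounded.

\head{The set $Y$ is empty.}
Put $D=P-L$, which is bounded below. Start at $c_0=(q,x)$ with $q\in Y$ and $x$ large. Let Min follow her strategy in $\Gamma$ and let Max follow $\tau_0$. Stop when Max has used a rule outside $\Gamma$, or when the level is at most $x/2$. If $s$ is the sum of the reduced tolls so far and $c$ is the current position, validity gives
\begin{equation}\label{eq:tele}
D(c_0)\ge D(c)-s .
\end{equation}

Suppose that the play never stops. Each return to a position raises $s$ by at least $1$, while $s\le B$. So the level tends to infinity. By \eqref{eq:tele}, $s$ is bounded below, so the third coordinate of \eqref{eq:vec} forces infinitely many visits to $Z$. Along these visits $D(c)\to\infty$, contradicting \eqref{eq:tele}.

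So the play stops. If Max has left $\Gamma$, his last reduced toll is a negative nonconstant polynomial evaluated above $x/2$. Otherwise, the second coordinate of \eqref{eq:vec} gives $s\le B-\varepsilon x/2$. In both cases \eqref{eq:tele} gives $D(q,x)\ge\eta x-O(1)$, for every sufficiently small rational $\eta>0$.

For $\eta\le\varepsilon$, the weight $\kappa_e-\eta\delta_e$ is a convex combination of the first two coordinates. So Min can keep its running sum bounded above while staying in $Y$, which Max cannot leave in $\Gamma$. Her least credits $h_q$ for this purpose satisfy
\[
h_q\ge\opt_e(\kappa_e-\eta\delta_e+h_{q'}),
\]
where $e$ ranges over the edges of $\Gamma$ from $q$ that stay in $Y$. Put $f_q=P_q-\eta x+h_q$ on $Y$, and $f_q=P_q$ elsewhere.

We have $\opt_ew^f_e\le0$ everywhere. Outside $Y$ this follows from $f\le P$. On $Y$ it follows from the choice of $h$, since Max's nonconstant reduced tolls remain negative when $\eta$ is small. Also $L-f$ is bounded above. By $(*)$ there is a candidate below $f$. This contradicts the minimality of $P$ unless $Y$ is empty.

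\head{The difference $L-P$ is bounded.}
By (K2), Max has a positional strategy $\tau$ in $\Gamma$ under which no cycle has all three sums $\le0$. By the choice of $\varepsilon$, the following hold under $\tau$:
\begin{enumerate}
\item[(i)] all simple cycles, and hence all cycles, have cost $\ge0$, so all paths have cost $\ge-\beta$ for some $\beta\ge0$;
\item[(ii)] no cycle has cost zero and effect zero;
\item[(iii)] no cycle inside $Z$ has cost zero and positive effect.
\end{enumerate}
Choose $y$ such that, from level $y$ on, all reserves satisfy $U\ge FU$ and Min's nonconstant reduced tolls exceed $\beta+1$. Fix $k$ and put $E=U_k-P$. From a position $c_0$ above level $y$, play $\tau$ against $U_k$-moves until level $y$ is reached. With $s$ as before,
\begin{equation}\label{eq:tele2}
E(c_0)\ge s+E(c),\qquad s\ge-\beta+\#\{\text{moves outside }\Gamma\}.
\end{equation}
If the play reaches level $y$, then $E(c_0)\ge-\beta+\min_q(L-P)(q,y)$.

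Suppose that it does not. Since $E$ is bounded below, $s$ is bounded above, so the play eventually stays in $\Gamma$. By (i), the values of $s$ at successive visits to a state are then nondecreasing. They have a common denominator, so they are eventually constant. From then on, all cycles of states on the play have cost zero. By (ii) no position repeats, so the level tends to infinity. By (iii), some state $q\notin Z$ is visited infinitely often.

By \eqref{eq:tele2}, $E$ is bounded above along the play. As $U_k\ge-k$ and $P_q\le0$, the polynomial $P_q$ is constant. Since $q\notin Z$, the number $\lambda_q=\limsup_xL(q,x)$ is finite. By \eqref{eq:settled} and $U_k\ge L$, we have $U_k(q,x)\ge\lambda_q$ for all large $x$. Hence $E(c_0)\ge-\beta+\lambda_q-P_q$.

These finitely many lower bounds depend on neither $k$ nor $c_0$. Letting $k\to\infty$ shows that $L-P$ is bounded below, and hence bounded.

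\head{Periodicity.}
The function $L-P$ takes finitely many values. Take two high strips of equal length on whose ends it agrees. Transport $L-P$ from the second to the first and add $P$. As in the proof of Lemma~\ref{lem:finite}, the result $S$ satisfies $S\ge FS$ inside the first strip, and it equals $L$ on the ends.

Play $\tau_0$ against $S$-moves. A cycle would have toll both $\ge1$ and $\le0$, so the play reaches an end. The difference $L-S$ does not decrease along the play, so $L\le S$. By symmetry, $L-P$ agrees on the two strips, and (K4) applies.

\begin{lemma}\label{lem:L}
The function $L$ is quasi-polynomial.
\end{lemma}

\head{The decision procedure.}
Run two searches in parallel. The first looks for a bounded, ultimately periodic, integer supersolution. By \eqref{eq:crit} and \eqref{eq:settled}, it succeeds exactly when a bounded supersolution exists.

The second looks for a rebasing and a function $S\le0$ into $\Z\cup\{-\infty\}$ that is a polynomial or $-\infty$ on each state, has no obstruction, and satisfies $FS(c)>0$ at some position $c$. If it succeeds, then $S\le L$ by Lemma~\ref{lem:obs}, and by \eqref{eq:crit} there is no bounded supersolution. Conversely, if there is none, it succeeds with $S=L$, by \eqref{eq:crit} and Lemmas~\ref{lem:obs} and~\ref{lem:L}.

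So we can decide whether any given toll game has a potential. To compute the value of an arbitrary toll game, rebase as in Lemma~\ref{lem:local} and test each of the finitely many aligned subgames. The largest one with a potential is $\{\val<\infty\}$, and Lemma~\ref{lem:finite} computes the value on it.

\begin{theorem}\label{thm:toll}
The value of a toll game with tolls of degree at most $d$ is quasi-polynomial of degree at most $d+1$. It can be computed, including its infinite values.
\end{theorem}

\subsection{Back to the logic}

Fix an open market with payments of degree at most $d$, a team $A$ and a task $\theta$. Assume inductively that the formulae inside $\theta$ define ultimately periodic sets of configurations, and that these have been computed.

Split each round in two. At a configuration, Min chooses an admissible action of $A$, with the team's payment as toll. At the resulting intermediate position, Max chooses a feasible reply, with toll zero, and the location and level are updated. The opponents are universally quantified, so letting Max see Min's choice changes nothing. Feasibility matters only at finitely many levels, so after rebasing this is a toll game.

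\head{Always.}
For $\theta=\Box\psi$, give each configuration violating $\psi$ a loop of toll $1$ as its only move. The least endowment is then $\val$.

\head{Next.}
For $\theta=\bigcirc\psi$, take the least payment of an admissible action all of whose outcomes satisfy $\psi$. The least endowment is the maximum of this and zero, since the team can do nothing afterwards.

\head{Until.}
For $\theta=\psi_1\,\mathcal U\psi_2$, add a target position $\top$ with a loop of toll zero. Configurations satisfying $\psi_2$ get a free move to $\top$ as their only move. Those satisfying neither $\psi_1$ nor $\psi_2$ get only a free loop. Also give Max a free move to $\top$ from every intermediate position.

Let $R(c)$ be the least total toll with which Min can force the play into $\top$. It is never $-\infty$, and $R=FR$. Since Max may end the game after any payment, the least endowment is $\max(0,R)$.

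Give toll $1$ to all moves except the loop at $\top$, and apply Theorem~\ref{thm:toll}. This computes the number of moves in which Min can force $\top$, a function of degree at most one. By K\"onig's lemma it is finite exactly where $R$ is. Restrict to that subgame. The linear bound on the number of moves yields a computable finite quasi-polynomial $g\ge R$ of degree at most $d+1$, with $g(\top)=0$.

If $S\le g$ and $S\le FS$, Max can ensure that every play from $c$ reaching $\top$ has total toll at least $S(c)-S(\top)\ge S(c)$. So $R$ is the greatest such $S$. Equivalently, $g-R$ is the value of the mirror of the game reduced by $g$. Theorem~\ref{thm:toll} computes it.

\medskip
In all three cases, the set where the least endowment is at most $b$ is effectively ultimately periodic. Atomic formulae and Boolean connectives are immediate, so the induction is complete.

\begin{theorem}\label{thm:logic}
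Consider an open market, with one resource and payments of degree at most $d$. For every team with a common purse and every task, the least endowment is a computable quasi-polynomial function of the level, of degree at most $d+1$.
\end{theorem}

\begin{corollary}
Model checking open markets is decidable. So is the existence of a finite endowment with which a given team can carry out a given task from a given configuration.
\end{corollary}

\section{Markets of unknown capacity}

We now impose a capacity $M\ge1$ and ask whether some choice of $M$ makes a task affordable. We reduce from Hilbert's tenth problem \cite{Mat}, in the following form. It is undecidable whether a finite system of equations $v_i=1$, $v_i+v_j=v_k$ and $v_i^2=v_k$ has a solution in $\N$. (Products are eliminated using $(u+v)^2=u^2+2uv+v^2$.)

\head{Terms.}
We define a class of functions of $M$, called \emph{terms}. The functions $0$, $M$ and $-M$ are terms. If $t_1,\dots,t_n$ are terms, $c_i\in\Z$ and $u_i\in\{0,\pm x,\pm x^2\}$, then
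\[
\min_{0\le x\le M}\max_i\,(t_i+c_i+u_i(x))\qquad\text{and}\qquad
\max_{0\le x\le M}\min_i\,(t_i+c_i+u_i(x))
\]
are terms, where $x$ is an integer. Terms are closed under negation, minimum, maximum and adding constants. Hence they are closed under the following operations:
\begin{align*}
root(t)&=\min_x\max(x,\ t-x^2), & rest(t)&=\min_x|t-x^2|,\\
eq(t,t')&=\min_x\max(|t-x|,|t'-x|), & sq(t,t')&=\min_x\max(|t-x|,|t'-x^2|),
\end{align*}
\[
mid(t,t')=\min_x\max\bigl(\max(t,t')-x,\ \min(t,t')+x\bigr).
\]

\head{Encoding of the variables.}
If $t=k^2+j$ with $0\le j\le k\le M$, then $root(t)=k$ and $rest(t)=j$. Represent the $i$-th of $m$ variables by the term $v_i=rest(root^{i-1}(M))$. It always lies in $[0,M]$.

Every tuple $(j_1,\dots,j_m)\in\N^m$ is represented for arbitrarily large $M$. To see this, choose $k_m$ large, put $k_{i-1}=k_i^2+j_i$, and take $M=k_0$.

\head{Encoding of the equations.}
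The terms $eq(t,t')$ and $sq(t,t')$ are nonnegative. They vanish exactly when $0\le t\le M$ and, respectively, $t'=t$ or $t'=t^2$. This handles the equations $v_i=1$ and $v_i^2=v_k$.

If $|t-t'|\le2M$, then $mid(t,t')=\lceil(t+t')/2\rceil$. So $v_i+v_j=v_k$ is equivalent to
\[
mid(v_i,v_j)=mid(v_k,0)\quad\text{and}\quad mid(v_i+1,v_j)=mid(v_k+1,0),
\]
which we test with $eq$. Let $t^*$ be the maximum of all the tests. Then $t^*\ge0$, and $t^*(M)=0$ for some $M\ge1$ exactly when the system is solvable.

\head{Sweeps.}
There are two agents, the proponent $a_1$ and the opponent $a_2$. At each location at most one of them has a choice. The level $x$ is the shortage: acquiring a unit raises it and releasing a unit lowers it. Releasing is free, and the price of acquiring is $0$, $1$ or $2x+1$, according to the location. Where $a_1$ is required to act, doing nothing leads to a losing sink.

In an \emph{upward sweep}, $a_1$ acquires units one at a time and ends by doing nothing. Then $a_2$ may acquire a unit, if this is feasible, and thereby send the play to the sink. So $a_1$ must go up to level $M$. Depending on the price, she pays $0$, $M-x$ or $M^2-x^2$.

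In a \emph{downward sweep}, $a_1$ repeats the sequence release, acquire, release. When she ends, $a_2$ may refute her by releasing a unit. So she must go down to level $0$, and she pays $0$, $x$ or $x^2$.

From level $x$ we can thus charge $u(x)+\gamma_u(M)$ and return to level $0$, for each $u\in\{0,\pm x,\pm x^2\}$ and a suitable $\gamma_u\in\{0,M,M^2\}$. From level $0$, full sweeps and single acquisitions let us charge any polynomial in $\N[M]$ of degree at most two, and return to level $0$.

\head{Modules.}
For each term $t$ we build a module and a polynomial $\beta_t\in\N[M]$ of degree at most two. Entered at level $0$, the module has least endowment $t(M)+\beta_t(M)$ for reaching a goal labelled $p$.

For $0$ and $-M$, the module is the goal itself, with $\beta_t=0$ and $\beta_t=M$ respectively. For $M$, it charges $M$ before the goal, with $\beta_t=0$.

For a min-max term, $a_1$ acquires free units until she chooses to stop, at a level $x$. Then $a_2$ chooses an index $i$. The module charges $u_i(x)+\gamma_{u_i}(M)$ and returns to level $0$. It next charges $\beta_t-\beta_{t_i}-\gamma_{u_i}+c_i$, where $\beta_t$ is chosen so that all these polynomials have nonnegative coefficients. Finally it enters the module of $t_i$. The total is $t_i+c_i+u_i(x)+\beta_t$, as required. For a max-min term, $a_2$ chooses $x$ and $a_1$ chooses $i$.

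In the module of $t^*$, the endowment $\beta_{t^*}(M)$ suffices exactly when $t^*(M)=0$.

\begin{theorem}\label{thm:undec}
The following problem is undecidable. The input is a structure with two agents, one resource, prices in $\{0,1,2x+1\}$ and no reimbursement, together with $\beta\in\N[M]$ of degree at most two. The question is whether, for some capacity $M\ge1$, the formula $\team{\{a_1\}^{\beta(M)}}\Diamond p$ holds at the initial location and level $0$.
\end{theorem}

If payments may be negative, a preliminary module can pay $\beta(M)$ to $a_1$.

\begin{corollary}
With two agents, one resource and linear payments of either sign, it is undecidable whether the fixed formula $\team{\{a_1\}^0}\Diamond p$ holds for some capacity.
\end{corollary}

\section{Discussion}

With one resource and one purse, neither the capacity nor the absence of reimbursement in \prb\ is needed for decidability, provided prices are polynomial. The cost of a task then has a finite description that is valid at every level. A capacity destroys this regularity in its own parameter. For instance, $root(M)$ grows like $\sqrt M$, so the least endowment need not be quasi-polynomial in $M$.

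Three questions remain. Our finiteness test runs two searches in parallel, and the complexity of the problem is unknown to us. The proof treats next, until and always, and we do not know whether Theorem~\ref{thm:toll} extends to parity objectives, as would be needed for the $\mathsf{ATL}^*$ variant suggested in \cite{DNP13}. Finally, the proof depends on polynomial prices, and it leaves open other laws, such as a price inversely proportional to the stock.

\end{document}
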